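# Learning the Latent Part of a Hawkes Network: Logarithmic in Size, Doubly Exponential in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Recordings of a multivariate Hawkes process usually miss some of its subprocesses. We determine how long the others must be observed in order to recover the latent subprocesses and the directed edges that involve them. Suppose that $p$ subprocesses are observed, that every subprocess has at most $d$ parents, and that $\Gamma$ bounds the smoothness, the stability and the inverse gaps between edge weights. We prove that the minimax observation time for recovering the causal graph up to $h$ steps upstream of the observed subprocesses is
$$\Gamma^{\,d^{\Theta(h)}}\log p .$$
The upper bound is attained by an algorithm that reads only binned events and, for fixed $d,h,\Gamma$, uses $O(p^2\log p)$ operations. It allows cycles, unknown edge-specific kernels, time-varying baselines and any number of latent subprocesses, which need not have observed children. The lower bound holds already for acyclic networks with a known exponential decay.

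## 1 Introduction

Hawkes processes (Hawkes, 1971) describe networks in which events trigger further events, such as spikes, trades or alarms. Their excitation graph has a causal meaning, and learning it is a basic task. In most applications some nodes are never recorded. These nodes create dependence among the recorded ones, and they may be the part of the system that one most wants to find.

Jin and Huang (2026) showed that latent subprocesses can be discovered without knowing their number. They assume a common kernel shape and rank faithfulness, and each latent confounder must reach at least two observed surrogates along symmetric acyclic paths. Their guarantee concerns exact covariance matrices, and their search is exponential in the worst case. Existing finite-sample guarantees, on the other hand, concern edges between observed nodes. This leaves open whether the latent part of a large network can be learned from a finite recording, and at what cost.

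We answer this question for networks of bounded in-degree. Our contributions are:

- **An efficient algorithm for the latent graph.** Observation time $\Gamma^{d^{O(h)}}\log p$ suffices to recover all nodes within $h$ steps of the observed ones, and all edges between them (Theorem 5.1). Bounded in-degree is the only condition on the graph. Neither the observation time nor the running time depends on the number of latent nodes.
- **A matching lower bound.** Every estimator needs time of order $(\Gamma/4)^{(d-1)^h}\log p$. Moreover, moments of order below $(d-1)^h$ do not determine the graph, even with unlimited data (Theorem 6.1).
- **Constructed surrogates.** We build, from short patterns of observed events, a statistic that stands in for an event of one chosen latent node. Each step upstream lengthens the patterns by a factor $O(d)$ (Theorem 4.7).

## 2 Related Work

**Hawkes Processes.** The closest work in aim is Jin and Huang (2026), from which we take the idea of representing a discovered latent node by a surrogate and iterating. We need no common kernel shape and no path condition, and we also recover latent mediators and latent nodes with a single child. The assumptions are not nested, since we require smooth kernels that are positive at lag zero.

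The closest work in technique is Mossel and Sridhar (2026). They count pairs and triples of nearby events and recover the undirected graph among observed nodes in polylogarithmic time, without stationarity. Their two statistics correspond to the cases $k=1,2$ of identity (4) below. Linkerhägner et al. (2026) prove that logarithmic time is necessary and sufficient for fully observed, weakly coupled networks, using the cluster representation for concentration. Wang and Shojaie (2021) estimate edges between observed nodes in the presence of hidden ones. Jung and Lee (2026) obtain local identification under a latent common signal in dimensions two and three. These four papers do not reconstruct a graph of latent nodes.

**Causal Discovery.** With independent samples, latent structure can be recovered for trees (Choi et al., 2011), graphs of large girth (Anandkumar and Valluvan, 2013) and suitable hierarchies (Huang et al., 2022). Short update patterns were used to learn from Glauber dynamics by Bresler et al. (2018) and by Gaitonde et al. (2024), who also recover the observed subgraph when some sites are hidden.

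We use three further known ideas. Iterated commutators produce directions that are not directly available, as in control theory (Jurdjevic, 1997). Annihilating polynomials recover the terms of an exponential sum, as in Prony's method. Mixtures with matching moments are hard to distinguish (Moitra and Valiant, 2010). Our lower bound composes such a matching across layers.

## 3 Partially Observed Hawkes Model

### 3.1 Multivariate Hawkes Process

Let $V$ be a finite set of subprocesses, also called nodes. The counting process $N_i$ has intensity
$$\lambda_i(t)=\mu_i(t)+\sum_{j\in V}\int_{(t_0,t)}\phi_{ij}(t-u)\,dN_j(u),\tag{1}$$
with deterministic baselines $\mu_i$ and kernels $\phi_{ij}\ge0$ on $[0,\infty)$. The process starts with an empty history at a time $t_0\in[-\infty,0]$, so the stationary case is included. Put $\Phi_{ij}=\int_0^\infty\phi_{ij}$. We call $w_{ij}=\phi_{ij}(0)$ the *onset weight*.

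### 3.2 Model Definition

We observe the events of a set $\mathcal O\subseteq V$ of $p$ nodes during $(0,T]$, where $T$ is an integer. The other nodes are latent. Their number, the kernels and the baselines are unknown.

**Definition 3.1 (Target Graph).** A node $j\ne i$ is a *parent* of $i$ if $\phi_{ij}\not\equiv0$. We then write $j\in\mathrm{pa}(i)$ and draw an edge $j\to i$. The *depth* of a node is the length of a shortest directed path from it to $\mathcal O$. The graph $\mathcal G_h$ is induced by the nodes of depth at most $h$. To *recover* $\mathcal G_h$ is to output it up to renaming its latent nodes.

Nodes of infinite depth have no effect on the data. Throughout, integers $d\ge3$, $h\ge1$ and a number $\Gamma\ge2$ are given, and $\delta\in(0,1/2]$ is the permitted failure probability. The symbols $O(\cdot)$ and $\Theta(\cdot)$ in exponents hide absolute constants.

**Assumption 1 (Sparsity and Regularity).** Every node has at most $d$ parents, and $\mu_i\ge1/\Gamma$. The row sums of $Q=\sum_{n\ge0}\Phi^n$ are at most $\Gamma$. For all $r\ge0$,
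$$\|\mu_i^{(r)}\|_\infty,\quad\|\phi_{ij}^{(r)}\|_\infty,\quad\|\phi_{ij}^{(r)}\|_1\ \le\ r!\,\Gamma^{r+1}.$$

For a fixed network and large $\Gamma$, the condition on $Q$ is the usual spectral radius condition. Exponential kernels, their sums and the power laws $(c+t)^{-\alpha}$ with $\alpha>1$ are covered. Out-degrees are unrestricted, so one latent node may drive every observed node. Random exogenous baselines that obey the bounds are covered by conditioning on them.

**Assumption 2 (Separated Onsets).** Every nonzero kernel has $w_{ij}\ge1/\Gamma$. For every $i$, the numbers $0$ and $w_{ij}$, $j\in\mathrm{pa}(i)$, are pairwise at distance at least $1/\Gamma$ modulo $w_{ii}\mathbb Z$.

At a node without a self-loop, this says that the incoming weights are distinct. It plays the role of faithfulness: on any graph, almost all positive weights satisfy it for some $\Gamma$. Some such condition is needed, because two latent Poisson sources with equal outgoing kernels act as one. The requirement that $w_{ij}$ stay away from $w_{ii}$ also appears in Mossel and Sridhar (2026).

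## 4 Structure Identification from Short Event Patterns

Assumptions 1 and 2 are in force in Sections 4 and 5. All proofs are in the appendix.

### 4.1 From Continuous Time to Bin Statistics

The *state* $X(t)$ lists the intensities and their derivatives:
$$X_{i,r}(t)=\mu_i^{(r)}(t)+\sum_j\int_{(t_0,t]}\phi_{ij}^{(r)}(t-u)\,dN_j(u).$$
Consider polynomials in variables $x_{i,r}$, and write $x_i=x_{i,0}$. Let $D$ be the derivation with $Dx_{i,r}=x_{i,r+1}$. Let $\tau_j$ be the substitution $x_{i,r}\mapsto x_{i,r}+\phi_{ij}^{(r)}(0)$. Thus $D$ describes the motion between events, and $\tau_j$ describes an event of $j$. Identifying a variable with multiplication by it, define
$$J_j=x_j\tau_j,\qquad L=D+\sum_{j\in V}x_j(\tau_j-1).$$
The operator $L$ is the generator of $X$. For any operator $A$ on polynomials, let
$$\langle A\rangle=\frac1T\sum_{t=0}^{T-1}\mathbb E\big[(A1)(X(t))\big].$$

A *word* is a formal product of the letters $L$ and $J_o$, $o\in\mathcal O$. An *expression* is a linear combination of words, and its *length* is that of its longest word.

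Word averages can be estimated from data. Fix a bin width $\Delta$, and let $I_o(t)$ indicate that $o$ has an event in $(t,t+\Delta]$. Put $Z_W=1$ for the empty word, and
$$Z_{LW}(t)=\frac{Z_W(t+\Delta)-Z_W(t)}{\Delta},\qquad Z_{J_oW}(t)=\frac{I_o(t)\,Z_W(t+\Delta)}{\Delta}.\tag{2}$$

**Theorem 4.1 (Estimating Word Averages).** *There is an absolute constant $C$ with the following property. Let $m\ge d$ and $0<\varepsilon\le1/\Gamma$. There is a bin width $\Delta\ge\varepsilon^{m^C}$, depending only on $m,\varepsilon,\Gamma$, such that if $T\ge\varepsilon^{-m^C}\log(p/\delta)$, then with probability at least $1-\delta$,*
$$\Big|\frac1T\sum_{t=0}^{T-1}Z_W(t)-\langle W\rangle\Big|\le\varepsilon$$
*for all words of length at most $m$ that involve at most two observed nodes.*

### 4.2 Structure Discovery Through Commutators

The generator contains $J_j$ for every latent $j$. Our aim is to extract these terms one at a time.

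#### 4.2.1 Finding the Parents of a Node

Fix a node $i$. Put $s=w_{ii}$ and $\mathrm{ad}_iA=AJ_i-J_iA$. We use the notation
$$(z)_k=z(z+s)\cdots(z+(k-1)s),\qquad \nabla P(z)=\frac{P(z)-P(z-s)}{s},\tag{3}$$
where $(z)_0=1$, and $\nabla P=P'$ if $s=0$. Note that $\nabla(z)_k=k(z)_{k-1}$.

**Lemma 4.2 (Commutator Identities).** *For every node $v$ and every $k\ge1$,*
$$\mathrm{ad}_i^kJ_v=\big[(w_{iv})_k\,x_v-k(w_{iv})_{k-1}\,w_{vi}\,x_i\big]\tau_v\tau_i^k.\tag{4}$$
*For $k\ge2$ we have $\mathrm{ad}_i^kx_v=0$ and*
$$\mathrm{ad}_i^kD=\big[(s)_{k-1}\,x_{i,1}-k(s)_{k-2}\,\phi_{ii}'(0)\,x_i\big]\tau_i^k.\tag{5}$$

For $k\ge2$, the right side of (4) vanishes unless $v$ is a parent of $i$. The rest of the network therefore drops out of $\mathrm{ad}_i^kL$ exactly. For example, if $i$ has no self-loop and excites none of its parents, then $\langle\mathrm{ad}_i^kL\rangle=\sum_{j\in\mathrm{pa}(i)}\langle x_j\rangle w_{ij}^k$. The general case has the following form.

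**Definition 4.3 (Profile).** A *profile* consists of an integer $0\le r\le d$, a number $s\in\{0\}\cup[1/(2\Gamma),2\Gamma]$, weights $a_0=0$ and $a_1,\dots,a_r\in(0,2\Gamma]$, and amplitudes $A_j,B_j\in[-d\Gamma^8,d\Gamma^8]$. The weights must be pairwise at distance at least $1/(2\Gamma)$ modulo $s\mathbb Z$, and $|A_j|+|B_j|\ge\Gamma^{-6}$ must hold for $j\ge1$. The *sequence* of the profile is
$$f_n=\sum_{j=0}^r\big[A_j\,(a_j+2s)_n+B_j\,n\,(a_j+2s)_{n-1}\big],\qquad n\ge0.$$

**Proposition 4.4 (Stable Recovery of the Parents).**

*(a) The numbers $\langle\mathrm{ad}_i^{n+2}L\rangle$ form the sequence of a profile with $s=w_{ii}$, whose weights $a_1,\dots,a_r$ are the $w_{ij}$, $j\in\mathrm{pa}(i)$. It remains a profile when its parameters are rounded to multiples of any $\zeta\le\Gamma^{-10}$.*

*(b) There is an absolute constant $c_0$ with the following property. Let $0<\varepsilon\le\Gamma^{-4}$, and let two profiles satisfy $|f_n-\tilde f_n|\le\varepsilon^{d^{c_0}}$ for all $n\le8d^2$. Then $r=\tilde r$. If $r\ge1$, then $|s-\tilde s|\le\varepsilon$ and, after renumbering, each $\tilde a_j$ is within $\varepsilon$ of $\{a_j-s,\,a_j,\,a_j+s\}$.*

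#### 4.2.2 Constructing Surrogates for Latent Nodes

Let $\mathcal D_n$ be the space of operators that lower the degree of every polynomial by at least $n$, where a polynomial of negative degree is zero. Then
$$\mathcal D_n\mathcal D_{n'}\subseteq\mathcal D_{n+n'},\qquad J_v\in\mathcal D_{-1},\qquad L\in\mathcal D_0,\qquad\tau_v-1\in\mathcal D_1.$$
Every $A\in\mathcal D_1$ has $\langle A\rangle=0$.

Fix $j\in\mathrm{pa}(i)$ and an integer $M\ge0$. For each parent $v$ of $i$, take any $b_v\in\{w_{iv}-s,w_{iv},w_{iv}+s\}$. This freedom absorbs the ambiguity in Proposition 4.4(b). Put
$$q_v(z)=\prod_{n=-2}^{M+1}(z-b_v-ns),\qquad q_0(z)=\prod_{n=-2}^{M+1}(z-ns)^2.$$
These polynomials are pairwise coprime by Assumption 2. Let $P=\sum_kc_k(z)_k$ be the polynomial of least degree that is congruent to $1$ modulo $q_j$ and to $0$ modulo all the others. Its degree is less than $(d+2)(M+4)$. The *filter* for $j$ is
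$$\Pi_j^M=\sum_kc_k\,\mathrm{ad}_i^k.$$

**Proposition 4.5 (Isolating One Parent).** *We have $c_0=c_1=0$. Modulo $\mathcal D_M$,*
$$\Pi_j^ML\equiv J_j\qquad\text{and}\qquad\Pi_j^MJ_v\equiv\mathbf 1\{v=j\}\,J_j\quad\text{for every }v\in V.$$

The first congruence gives access to $j$. The second tests whether a node found by another route equals $j$. To iterate the construction, we must replace $J_i$ in the filter by an expression.

**Definition 4.6 (Surrogate).** A *surrogate of cost* $\kappa\ge1$ for a node $i$ is a sequence of expressions $S^0,S^1,\dots$ such that $S^M-J_i\in\mathcal D_M$ and $S^M$ has length at most $\kappa(M+1)$.

An observed node $o$ has the surrogate $S^M=J_o$, of cost $1$. Using the same accuracy $M$ in every factor of a product would make the lengths grow too fast, so we share the accuracy among the factors. Put $U^n=S^n-S^{n-1}$, with $S^{-1}=0$. Let $W$ be a formal product of $k\ge1$ factors $J_{i_1},\dots,J_{i_k}$ and at most one factor $L$. Given a surrogate for each $J$-factor, define
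$$\mathrm{Sub}_M(W)=\sum_{n_1+\dots+n_k<M+k}W\big(U_{i_1}^{n_1},\dots,U_{i_k}^{n_k}\big).\tag{6}$$
Here the indices are nonnegative, and the arguments replace the corresponding $J$-factors. Extend $\mathrm{Sub}_M$ linearly.

**Theorem 4.7 (Surrogates Propagate Upstream).**

*(a) If the surrogates in (6) have cost $\kappa$, then $\mathrm{Sub}_M(W)$ has length at most $\kappa(M+2k)$, and $\mathrm{Sub}_M(W)-W\in\mathcal D_M$. In particular, $\langle\mathrm{Sub}_1(W)\rangle=\langle W\rangle$.*

*(b) If $i$ has a surrogate of cost $\kappa$ and $j\in\mathrm{pa}(i)$, then $S^M=\mathrm{Sub}_M(\Pi_j^ML)$ is a surrogate of cost $14d\kappa$ for $j$.*

## 5 Commutator-Based Discovery Algorithm

The algorithm works with *labels*. A label of level $\ell$ stands for the first node of a directed walk of length $\ell$ that ends in $\mathcal O$, and it carries a surrogate for that node. To *evaluate* an expression is to replace each word by its estimate from Theorem 4.1. Put $m=(14d)^{h+3}$. The accuracies and grids are specified in Appendix G.

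**Algorithm 1 (Two-Phase Discovery).**

1. Estimate all words of length at most $m$ that involve at most two observed nodes. Create a label of level $0$ for each observed node.
2. Run Phase I and then Phase II.
3. Keep the merged classes that contain a label of level at most $h$. For each label $\alpha j$ created from a label $\alpha$, draw an edge from the class of $\alpha j$ to the class of $\alpha$ if both are kept.

**Phase I: Discovering Parents.** For $\ell=0,\dots,h$ and each label $\alpha$ of level $\ell$, evaluate $\mathrm{Sub}_1(\mathrm{ad}_\alpha^{n+2}L)$ for $n\le8d^2$. Search a grid for the profile whose sequence is closest to these values in the maximum norm. If it has weights $a_1,\dots,a_r$, create labels $\alpha1,\dots,\alpha r$ of level $\ell+1$. Form their filters with the fitted $s$ and with $b_j=a_j$. Form their surrogates by Theorem 4.7(b), computing each $S^M$ only when it is needed.

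**Phase II: Merging Labels.** For each label $\alpha$ and each label $\beta$ of positive level, evaluate $\mathrm{Sub}_1(\Pi_\beta^1J_\alpha)$. Merge $\alpha$ and $\beta$ if the value exceeds $1/(2\Gamma)$. This phase closes cycles, finds shared latent causes, and recognizes parents that are observed.

**Theorem 5.1 (Recovery of the Causal Graph).** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, Algorithm 1 with*
$$T=\big\lceil\Gamma^{d^{Ch}}\log(p/\delta)\big\rceil$$
*recovers $\mathcal G_h$ with probability at least $1-\delta$. On the same event, the fitted profiles decide the presence of a self-loop at every node of $\mathcal G_h$ that has a parent. The algorithm uses $\Gamma^{d^{O(h)}}p^2\log(p/\delta)$ arithmetic operations.*

## 6 The Cost of Depth

The double exponential in Theorem 5.1 cannot be avoided by any method.

**Theorem 6.1 (Lower Bound).** *Let $\Gamma\ge d^22^{d+1}$. Consider the acyclic models that satisfy Assumptions 1 and 2 and have constant baselines, kernels $w_{ij}e^{-t}$ and $t_0=0$.*

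*(a) Any estimator that recovers $\mathcal G_h$ with probability at least $1-\delta$ in all these models requires*
$$T\ge(\Gamma/4)^{(d-1)^h}\log\frac{p}{4\delta}.$$

*(b) Two of these models have different graphs $\mathcal G_h$, but the same observed moment measures of every order less than $(d-1)^h$.*

The construction stacks $h$ layers of $d$ latent nodes. Each layer takes a finite difference of order $d-1$ of the layer below it. A small difference between two offspring laws is thereby raised to the power $d-1$ in every layer, although the weights into each node stay separated.

**Corollary 6.2 (Minimax Observation Time).** *Let $\Gamma\ge d^22^{d+1}$ and $\delta\le1/16$. The least $T$ at which $\mathcal G_h$ can be recovered with probability $1-\delta$, uniformly under Assumptions 1 and 2, is $\Gamma^{d^{\Theta(h)}}\log(p/\delta)$.*

## 7 Conclusion and Future Work

The latent part of a sparse Hawkes network can be learned from a recording whose length is logarithmic in the number of observed nodes. The cost of reaching further upstream is doubly exponential in the depth. The algorithm is meant to establish this rate, and its constants are too large for practical use. We have not determined the constant in the exponent $\Theta(h)$. Other open cases are kernels that vanish at lag zero, inhibition, and networks with random weights, for which depth may be cheaper than in the worst case.

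# Appendix

## A Preliminaries

We use the cluster representation of Hawkes and Oakes (1974). Immigrants of type $j$ arrive as a Poisson process of rate $\mu_j(t)$. Each event of type $j$ at time $u$ independently has children of type $i$ at rate $\phi_{ij}(\cdot-u)$. An immigrant and its descendants form a *cluster*. The clusters form a Poisson process, whose intensity measure we call $\nu$.

**Lemma A.1.** *Let $A\subseteq V$ with $|A|\le2$, and let $f\ge0$ be measurable on $\mathbb R$. For a cluster $\mathsf c$, let $f(\mathsf c)$ be the sum of $f$ over the times of its events with type in $A$. Then, for $k\ge1$,*
$$\int f(\mathsf c)^k\,\nu(d\mathsf c)\le\Gamma\,k!\,(8\Gamma^2)^k\int f(t)^k\,dt.$$

*Proof.* Let $\theta=1/(8\Gamma^2)$. Let $n$ be the number of events with type in $A$ in a cluster, and let $\mathbb E_j$ refer to a cluster with root type $j$. Let $\psi^g$ be the row vector with entries $\log\mathbb E_je^{\theta n}$ when only the first $g$ generations are counted. Then $\psi^0=0$, the sequence increases, and
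$$\psi^{g+1}=\theta\mathbf 1_A+(e^{\psi^g}-1)\Phi,$$
with functions applied entrywise. Suppose that $\|\psi^g\|_1\le1/(2\Gamma)$. Since $e^u-1\le u+u^2$ on $[0,1]$,
$$\psi^{g+1}(I-\Phi)\le\theta\mathbf 1_A+(\psi^g)^2\Phi.$$
Multiply on the right by $Q$ and use $\Phi Q\le Q$. This gives
$$\|\psi^{g+1}\|_1\le\Gamma\big(2\theta+1/(4\Gamma^2)\big)=1/(2\Gamma).$$
By induction and monotone convergence, $\sum_j(\mathbb E_je^{\theta n}-1)\le1$. Hence $\sum_j\mathbb E_jn^k\le k!\,\theta^{-k}$.

Finally, $f(\mathsf c)^k\le n^{k-1}\sum_ef(t_e)^k$, where $e$ runs over the $n$ counted events. Integrate over the arrival time of the root and use $\mu_j\le\Gamma$. ∎

**Lemma A.2.** *Every polynomial in $X(t)$ has moments bounded uniformly in $t\ge0$. If $W$ is a word of length at most $n$, where $n\ge d$, then*
$$\mathbb E|(W1)(X(t))|\le\Gamma^{n^{O(1)}}.$$
*Moreover, $1/\Gamma\le\mathbb EX_{i,0}(t)\le\Gamma^2$ and $\mathbb E|X_{i,1}(t)|\le(d+2)\Gamma^4$.*

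*Proof.* With $A=\{j\}$, the integral in Lemma A.1 is the $k$-th cumulant of $\int f\,dN_j$. Take $f(u)=|\phi_{ij}^{(r)}(t-u)|\mathbf 1\{u\le t\}$, and express moments as sums over partitions. This gives the first claim, and also $\mathbb E|X_{i,r}(t)|^k\le\Gamma^{n^{O(1)}}$ for $k,r\le n$.

The polynomial $W1$ has degree at most $n$ and contains only variables with $r\le n$. A monomial of this kind is changed by at most $n(d+1)$ of the shifts $\tau_j$. Each letter therefore multiplies the sum of the absolute coefficients by at most $n+2n(d+1)(1+n!\,\Gamma^{n+1})^n$. Hölder's inequality gives the bound for $W$.

Summing over generations gives $\mathbb EX_{i,0}\le\Gamma\sum_jQ_{ij}\le\Gamma^2$. The other two bounds follow from this and Assumption 1. ∎

## B Proof of Theorem 4.1

In this proof $H$ denotes bounds of the form $\Gamma^{m^{O(1)}}$. Let $\mathcal F_t$ be the history of all nodes up to time $t$.

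**Bias.** For a polynomial $g$, the compensator of $g(X(u))$ has density $(Lg)(X(u))$. Let $K(u)$ indicate that $o$ has no event in $(t,u]$. The compensator of $K(u)g(X(u))$ has density $K(u)\,((L-J_o)g)(X(u))$. The compensated processes are martingales by Lemma A.2. Iterating these two facts gives
$$\mathbb E[g(X(t+\Delta))\mid\mathcal F_t]=\sum_{n=0}^m\frac{\Delta^n}{n!}(L^ng)(X(t))+R_1,$$
$$\mathbb E[(1-I_o(t))\,g(X(t+\Delta))\mid\mathcal F_t]=\sum_{n=0}^m\frac{\Delta^n}{n!}((L-J_o)^ng)(X(t))+R_2.$$
Here $\mathbb E|R_1|\le\Delta^{m+1}\sup_u\mathbb E|(L^{m+1}g)(X(u))|$, and the same bound holds for $R_2$ with $L-J_o$ in place of $L$.

Let $W^\Delta$ be obtained from $W$ by replacing its letters with
$$L^\Delta=\sum_{n=1}^m\frac{\Delta^{n-1}}{n!}L^n,\qquad J_o^\Delta=\sum_{n=1}^m\frac{\Delta^{n-1}}{n!}\big(L^n-(L-J_o)^n\big).$$
Put
$$e_W=\sup_t\mathbb E\big|\mathbb E[Z_W(t)\mid\mathcal F_t]-(W^\Delta1)(X(t))\big|.$$
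Apply the two expansions to $g=W^\Delta1$, where $W$ has length less than $m$. All words that arise have length at most $m^2+1$. By (2) and Lemma A.2,
$$e_{AW}\le2e_W/\Delta+H\Delta^m$$
for each letter $A$. The empty word has error zero, so $e_W\le H\Delta$ for all words of length at most $m$. Every term of $W^\Delta-W$ contains a factor $\Delta$. Therefore
$$|\mathbb EZ_W(t)-\mathbb E(W1)(X(t))|\le H\Delta.$$
Choose $1/\Delta$ to be the least integer for which $H\Delta\le\varepsilon/2$ and $m\Delta\le1$.

**Fluctuations.** Wu (2000) proved that a bounded functional $G$ of a Poisson process with intensity $\nu$ satisfies
$$\mathrm{Ent}(e^G)\le\mathbb E\Big[e^G\int\Psi(G^{+\mathsf c}-G)\,\nu(d\mathsf c)\Big],\qquad\Psi(v)=ve^v-e^v+1.$$
Here $G^{+\mathsf c}$ is the value after adding the point $\mathsf c$, and $\mathrm{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$.

Suppose that $|F^{+\mathsf c}-F|\le f(\mathsf c)$. We have $\Psi(v)\le\Psi(|v|)$, and $\Psi$ increases on $[0,\infty)$. For $u>0$, the derivative of $u^{-1}\log\mathbb Ee^{uF}$ is therefore at most $u^{-2}\int\Psi(uf)\,d\nu$. Integrating, and doing the same for $-F$, gives
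$$\log\mathbb Ee^{\pm u(F-\mathbb EF)}\le\int(e^{uf}-1-uf)\,d\nu.\tag{7}$$

Take $F=\sum_{t=0}^{T-1}Z_W(t)$. Its summands are bounded by $b=(2/\Delta)^m$, and they depend on disjoint unit intervals of at most two nodes. We may thus use the function $f=2b\,\mathbf 1_{(0,T]}$ in Lemma A.1. Put $\beta=16b\Gamma^2$. For $u\le1/(2\beta)$, the right side of (7) is at most
$$\Gamma T\sum_{k\ge2}(\beta u)^k\le2\Gamma T\beta^2u^2.$$
The choice $u=\varepsilon/(8\Gamma\beta^2)$ gives
$$\mathbb P(|F-\mathbb EF|>\varepsilon T/2)\le2\exp\Big(-\frac{T\varepsilon^2}{32\Gamma\beta^2}\Big).$$
Since $\beta\le\varepsilon^{-m^{O(1)}}$, a union bound over at most $3^{m+1}p^2$ words completes the proof. ∎

## C Proof of Lemma 4.2

Let $y$ be a variable and $\sigma$ a product of shifts. Suppose that $\sigma$ increases $x_i$ by $\xi$ and that $\tau_i$ increases $y$ by $\zeta$. The shifts commute, so
$$\mathrm{ad}_i(y\sigma)=\big[y(x_i+\xi)-x_i(y+\zeta)\big]\sigma\tau_i=(\xi y-\zeta x_i)\sigma\tau_i.\tag{8}$$
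With $a=w_{iv}$ and $b=w_{vi}$, this gives
$$\mathrm{ad}_i(x_v\tau_v\tau_i^k)=\big[(a+ks)x_v-bx_i\big]\tau_v\tau_i^{k+1},$$
$$\mathrm{ad}_i(x_i\tau_v\tau_i^k)=(a+(k-1)s)\,x_i\tau_v\tau_i^{k+1}.$$
Identity (4) follows by induction. Also $\mathrm{ad}_ix_v=-bJ_i$, so $\mathrm{ad}_i^2x_v=0$.

Let $\partial$ be the derivation with $\partial x_{v,r}=\phi_{vi}^{(r+1)}(0)$, and put $s'=\phi_{ii}'(0)$. Then $\partial$ commutes with the shifts, and $\tau_iD=(D+\partial)\tau_i$. Hence
$$\mathrm{ad}_iD=(x_{i,1}-x_i\partial)\tau_i,\qquad\mathrm{ad}_i(x_i\partial\tau_i)=s'x_i\tau_i^2.$$
By (8),
$$\mathrm{ad}_i(x_{i,1}\tau_i^k)=(ks\,x_{i,1}-s'x_i)\tau_i^{k+1},\qquad\mathrm{ad}_i(x_i\tau_i^k)=(k-1)s\,x_i\tau_i^{k+1}.$$
Thus $\mathrm{ad}_i^2D=(s\,x_{i,1}-2s'x_i)\tau_i^2$. Identity (5) follows by induction, using $(s)_k=ks\,(s)_{k-1}$. ∎

## D Proof of Proposition 4.4

**Part (a).** By Lemma 4.2, only $D$ and the $J_j$ with $j\in\mathrm{pa}(i)$ contribute to $\mathrm{ad}_i^{n+2}L$. Substitute into (4) and (5) the identities
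$$(a+s)_{n+1}=(a+s)(a+2s)_n,$$
$$(n+2)(a+s)_n=2(a+2s)_n+(a-s)\,n\,(a+2s)_{n-1}.$$
We obtain a sequence of the required form. For a parent $j$ with $a=w_{ij}$, the amplitudes are
$$A_j=a\big[(a+s)\langle x_j\rangle-2w_{ji}\langle x_i\rangle\big],\qquad B_j=-a(a-s)\,w_{ji}\langle x_i\rangle.$$
The remaining ones are $A_0=s\langle x_{i,1}\rangle-2s'\langle x_i\rangle$ and $B_0=ss'\langle x_i\rangle$, where $s'=\phi_{ii}'(0)$. By Lemma A.2, all are at most $2d\Gamma^5$ in absolute value.

Assumption 2 gives $|a-s|\ge1/\Gamma$. Moreover,
$$A_j-\frac{2B_j}{a-s}=a(a+s)\langle x_j\rangle\ge\Gamma^{-3}.$$
Hence $|A_j|+|B_j|\ge\Gamma^{-4}/2\ge2\Gamma^{-6}$. Every bound in Definition 4.3 thus holds with a factor $2$ to spare. Only multiples $ns$ with $|n|\le5\Gamma^2$ matter for the separation, so rounding at scale $\Gamma^{-10}$ preserves all the conditions.

**Part (b).** Here $H\ge1$ denotes bounds of the form $\Gamma^{d^{O(1)}}$. Put
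$$\eta=\max_{n\le8d^2}|f_n-\tilde f_n|,\qquad\omega=|s-\tilde s|,\qquad z_j=a_j+2s.$$
Let $E_z(y)=\sum_n(z)_ny^n/n!$. This equals $(1-sy)^{-z/s}$, or $e^{zy}$ if $s=0$. Then $f_n=F^{(n)}(0)$ for
$$F(y)=\sum_{j=0}^r(A_j+B_jy)E_{z_j}(y).$$
Define $\tilde F$ in the same way from the second profile, using $\tilde s$.

The operator $\theta_s=(1-sy)\,d/dy$ maps the sequence $(f_n)$ to $(f_{n+1}-nsf_n)$. It satisfies $\theta_sE_z=zE_z$. Also $yE_z=\nabla E_z$, where $\nabla$ acts on $z$. For any polynomial $R$, it follows that
$$[R(\theta_s)F](0)=\sum_j\big[A_jR(z_j)+B_j\nabla R(z_j)\big].\tag{9}$$
If $R$ has degree at most $8d^2$ and coefficients at most $H$, the left side is a combination of $f_0,\dots,f_{8d^2}$ with coefficients at most $H$.

*Step 1: close self-weights.* Suppose that some $j\ge1$ has
$$|a_j-\tilde a_k-ns|>\varepsilon/2\qquad\text{for all }k\ge1\text{ and }|n|\le1.$$
By separation, this also holds for $k=0$. Replacing $\tilde s$ by $s$ in the second profile changes each $\tilde f_n$, $n\le8d^2$, by at most $H\omega$.

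Let $R_0$ be the product of $(z-c)(z-c+s)$ over $c=z_k$, $k\ne j$, and over $c=\tilde a_k+2s$, $k\ge0$. It has at most $4d+2$ linear factors, and each has modulus at least $\varepsilon/2$ at $z_j$ and at $z_j-s$. Apply (9) to both sequences, first with $R=(z-z_j)R_0$ and then with $R=R_0$. All terms vanish except the $j$-th term of $F$. We get
$$|B_jR_0(z_j-s)|\le H(\eta+\omega),\qquad|A_jR_0(z_j)+B_j\nabla R_0(z_j)|\le H(\eta+\omega).$$
Hence
$$\Gamma^{-6}\le|A_j|+|B_j|\le H(\eta+\omega)\,\varepsilon^{-8d-4}.$$

There is therefore a threshold $\omega_0=\varepsilon^{d^{O(1)}}\le\varepsilon/2$ such that no such $j$ exists when $\eta,\omega\le\omega_0$. The same holds with the profiles exchanged. Call $j,k\ge1$ partners if $|a_j-\tilde a_k-ns|\le\varepsilon$ for some $|n|\le1$. Every positive index of either profile has a partner. It has only one, because $3\varepsilon<1/(2\Gamma)$. This proves (b) when $\eta,\omega\le\omega_0$.

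*Step 2: distant self-weights.* Suppose that $\omega>\omega_0$. We show that $r=\tilde r=0$. By symmetry we may assume $s>\tilde s$, so that $s\ge1/(2\Gamma)$. Write
$$F=\sum_j(\alpha_jE_{z_j}+\beta_jE_{z_j-s}),\qquad\alpha_j=A_j+B_j/s,\qquad\beta_j=-B_j/s.$$
Let $R(z)=\prod_{k=0}^{\tilde r}(z-\tilde a_k-2\tilde s)(z-\tilde a_k-\tilde s)$, and let $n\le2d+2$ be its degree. Then $R(\theta_{\tilde s})\tilde F=0$. So $G=R(\theta_{\tilde s})F$ satisfies $|G^{(k)}(0)|\le H\eta$ for $k\le8d^2-n$.

With $\rho=\omega/s$, we have $\theta_{\tilde s}=(1-\rho)\theta_s+\rho\,d/dy$. Hence
$$\theta_{\tilde s}E_z=(1-\rho)zE_z+\rho zE_{z+s}.$$
It follows that $G=\sum_j\sum_{k=-1}^ng_{jk}E_{z_j+ks}$, where
$$g_{jn}=\rho^n(z_j)_n\,\alpha_j,\qquad\big|g_{j,n-1}-\rho^n(z_j-s)_n\,\beta_j\big|\le H|\alpha_j|.$$
The points $z_j+ks$ are $1/(2\Gamma)$-separated, and their number is at most $(d+1)(2d+4)\le8d^2-n$. Apply their Lagrange polynomials, evaluated at $\theta_s$, to $G$ and set $y=0$. This gives $|g_{jk}|\le H\eta$.

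Since $z_j-s\ge s$, the products $(z_j)_n$ and $(z_j-s)_n$ are at least $1/H$. Bounding first $\alpha_j$ and then $\beta_j$, we obtain
$$|A_j|+|B_j|\le H\eta\,\omega_0^{-4d-4}\qquad\text{for all }j\ge0.$$
If $c_0$ is large enough, this forces $r=0$ and also gives $|\tilde f_k|\le\omega_0$ for $k\le8d^2$. Now apply Step 1 to the second profile and the zero profile with self-weight $\tilde s$. It gives $\tilde r=0$. ∎

## E Proof of Proposition 4.5

Since $z(z+s)$ divides $P$, we have $c_0=P(0)=0$ and $c_1=\nabla P(0)=0$.

Define $\mathsf NP(z)=z\,(\nabla P)(z+s)$, so that $\mathsf N(z)_k=k(z)_k$. For a polynomial $R$ of degree at most $M$, put
$$P_R=R(\mathsf N)P=\sum_kc_kR(k)(z)_k.$$
The operator $\mathsf N$ kills constants. For any $a$ and $e\in\{1,2\}$, it maps multiples of $\prod_{n=-1}^{n'}(z-a-ns)^e$ to multiples of $\prod_{n=-1}^{n'-1}(z-a-ns)^e$. This holds both for $s>0$ and for $s=0$. Consequently, for a constant $\chi$,
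$$P\equiv\chi\ \bmod\prod_{n=-1}^M(z-a-ns)^e\quad\Longrightarrow\quad P_R\equiv\chi R(0)\ \bmod\,(z-a)^e(z-a+s)^e.\tag{10}$$

Let $v\ne i$ and $a=w_{iv}$. For $e=1$, the first modulus in (10) divides $q_v$ if $v$ is a parent, and it divides $q_0$ otherwise. So (10) applies with $\chi=\mathbf 1\{v=j\}$. Evaluating $P_R$ and $\nabla P_R$ at $a$ gives
$$\sum_kc_kR(k)(a)_k=\mathbf 1\{v=j\}R(0),\qquad\sum_kc_kR(k)\,k(a)_{k-1}=0.\tag{11}$$
Next apply (10) with $a=0$, $e=2$ and $\chi=0$. The derivatives of $P_R$ and of $\nabla P_R$ then vanish at $0$, which means that
$$\sum_kc_kR(k)(s)_{k-1}=0,\qquad\sum_kc_kR(k)\,k(s)_{k-2}=0.\tag{12}$$

In (4) and (5), replace $\tau_i^k$ by $\sum_{n=0}^M\binom kn(\tau_i-1)^n$. The difference lies in $\mathcal D_{M+1}$ and is multiplied by one variable, so the resulting error lies in $\mathcal D_M$. Use (11) and (12) with $R(k)=\binom kn$, for which $R(0)=\mathbf 1\{n=0\}$. We get $\Pi_j^MJ_v\equiv\mathbf 1\{v=j\}J_j$ for $v\ne i$, and $\Pi_j^MD\equiv0$.

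Since $c_0=c_1=0$, we also have $\Pi_j^MJ_i=0$ and $\Pi_j^Mx_v=0$ for all $v$. Summing the terms of $L=D+\sum_v(J_v-x_v)$ completes the proof. ∎

## F Proof of Theorem 4.7

**Part (a).** We have $U^n\in\mathcal D_{n-1}$ for all $n\ge0$. Put $n^*=M+k$, and write each $J$-factor as
$$J=U^0+\dots+U^{n^*-1}+(J-S^{n^*-1}).$$
The last summand lies in $\mathcal D_{n^*-1}$, and we give it the index $n^*$. Expand $W$. A term with indices $n_1,\dots,n_k$ lies in $\mathcal D_{n_1+\dots+n_k-k}$, so all terms omitted from (6) lie in $\mathcal D_M$. A retained term has length at most
$$1+\kappa\sum_{b=1}^k(n_b+1)\le1+\kappa(M+2k-1)\le\kappa(M+2k).$$

**Part (b).** Part (a) and Proposition 4.5 give $S^M-J_j\in\mathcal D_M$. Since $d\ge3$, the length of $S^M$ is at most
$$\kappa\big(M+2(d+2)(M+4)\big)\le\kappa(8d+17)(M+1)\le14d\kappa(M+1).\qquad∎$$

## G Proof of Theorem 5.1

Call a filter *exact* if its parameters $s$ and $b_v$ are as in Section 4.2.2. With exact filters, a label of level $\ell$ carries a surrogate of cost $(14d)^\ell$.

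The products to which the algorithm applies $\mathrm{Sub}_1$ have at most $8d^2+2$ factors $J$, and these have level at most $h+1$. By Theorem 4.7(a), all evaluated expressions have length at most $m$. Each involves at most two observed nodes. Descending through (6), every $S^n$ used at level $\ell$ satisfies $(14d)^\ell(n+1)\le m$. In particular, every filter used has $(d+2)(M+4)\le m$.

**Lemma G.1.** *There is a number $\Lambda=\Gamma^{m^{O(1)}}$, with $\Lambda\ge m\Gamma^4$, that has the following property. Take an expression evaluated in Phase I or II, formed with exact filters. If all filter parameters and word averages are changed by at most $\varepsilon\le1/\Lambda$, its value changes by at most $\Lambda\varepsilon$.*

*Proof.* Consider one filter, and let $q^*$ be the product of its moduli other than $q_j$. Then $P=Bq^*$, where $Aq_j+Bq^*=1$, $\deg A<\deg q^*$ and $\deg B<\deg q_j$. This is a linear system of size at most $m$ for the coefficients of $A$ and $B$. Its determinant is the resultant of $q_j$ and $q^*$, which up to sign is the product of the differences between their roots.

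Throughout the perturbation, these differences are at least $1/\Gamma-2m\varepsilon\ge1/(2\Gamma)$. The change to the basis $(z)_k$ is unitriangular, with entries polynomial in $s$. By Cramer's rule, the $c_k$ and their first derivatives in the parameters are at most $\Gamma^{m^{O(1)}}$.

Now expand the expression completely. In a given term, each use of a surrogate contributes one letter of its own, namely $J_o$ at level $0$ and $L$ at higher levels. There are thus at most $m$ such uses. At each of them we choose an index $n$, one of $S^n$ and $S^{n-1}$, a power $k$, and one of the $2^k$ signed products in $\mathrm{ad}^k$. Hence there are at most $(2m^22^m)^{m+1}$ terms.

Up to sign, each term is a product of one word average and at most $m+1$ filter coefficients. The word averages are at most $\Gamma^{m^{O(1)}}$ by Lemma A.2. Changing one factor at a time proves the claim. ∎

**Accuracies.** Put $\varepsilon_h=\Lambda^{-2}$. For $\ell=h,\dots,0$, define
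$$\eta_\ell=\varepsilon_\ell^{\,d^{c_0}},\qquad\varepsilon_{\ell-1}=\varepsilon_\ell\,\eta_\ell.$$
Then $\Lambda\varepsilon_{\ell-1}\le\eta_\ell/3$ and $\varepsilon_{-1}=\Gamma^{-d^{O(h)}}$. Since $m=d^{O(h)}$, Theorem 4.1 shows that the stated $T$ gives all required word averages within $\varepsilon_{-1}$, with probability at least $1-\delta$. We work on this event.

At level $\ell$ we use a grid of mesh $\eta_\ell\,\Gamma^{-d^{O(1)}}$. By Proposition 4.4(a), it contains a profile whose sequence is within $\eta_\ell/3$ of the true sequence for $n\le8d^2$.

**Phase I.** We prove two claims by induction on $\ell$:

1. The labels of level $\ell$ correspond bijectively to the directed walks of length $\ell$ that end in $\mathcal O$.
2. The parameters of all filters used in their surrogates are within $\varepsilon_{\ell-1}$ of exact ones.

Both are clear for $\ell=0$. Let a label of level $\ell\le h$ stand for the node $i$. By Theorem 4.7(a) and Lemma G.1, the evaluated numbers are within $\eta_\ell/3$ of $\langle\mathrm{ad}_i^{n+2}L\rangle$. The fitted sequence is then within $2\eta_\ell/3$ of the evaluated one, and so within $\eta_\ell$ of the true one.

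By Proposition 4.4(b), the new labels correspond bijectively to $\mathrm{pa}(i)$. If there are any, the fitted parameters are within $\varepsilon_\ell$ of $s=w_{ii}$ and of some $b_v\in\{w_{iv}-s,w_{iv},w_{iv}+s\}$. This completes the induction. When $i$ has a parent, it also shows that the fitted $s$ is zero exactly when $i$ has no self-loop.

**Phase II.** Let $\alpha$ and $\beta$ stand for the nodes $v$ and $j$. By Proposition 4.5 and Theorem 4.7(a), the exact value of the tested expression is $\mathbf 1\{v=j\}\langle x_j\rangle$. We have $\langle x_j\rangle\ge1/\Gamma$, while the evaluation error is at most $\Lambda\varepsilon_h<1/(2\Gamma)$. Labels are therefore merged exactly when they stand for the same node.

A node has depth at most $h$ exactly when it has a label of level at most $h$. The labels created from that label list all its parents. Hence the output is $\mathcal G_h$.

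**Running time.** The word averages take $2^{O(m)}p^2T$ operations. There are at most $pd^{h+2}$ labels. Each grid has dimension $O(d)$ and $\Gamma^{d^{O(h)}}$ points, and each expression has $2^{O(m^2)}$ terms. The total is $\Gamma^{d^{O(h)}}p^2\log(p/\delta)$. ∎

## H Proof of Theorem 6.1 and Corollary 6.2

**Two networks.** Put $n=d-1$ and $\gamma=1/\Gamma$. Take one observed node $o$ and latent nodes $(\ell,k)$ for $1\le\ell\le h$ and $0\le k\le n$. The edges and their weights are
$$(1,k)\to o:\quad\gamma(k+1),\qquad\qquad(\ell+1,k)\to(\ell,j):\quad\gamma\binom nj\big(d+(-1)^jk\big).$$
All baselines outside layer $h$ equal $1$. In the first network, $(h,k)$ has baseline $\binom nk$. In the second, it has baseline $2\binom nk$ if $k$ is even, and it is deleted if $k$ is odd. The two networks have different numbers of nodes of depth $h$.

There are no self-loops, and each node has at most $d$ parents. The weights into a node are at least $\gamma$ and are $\gamma$-separated. The row sums of $\Phi$ are at most $\gamma d^22^d\le1/2$, and the baselines lie in $[1,2^d]$. Both networks therefore satisfy Assumptions 1 and 2.

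**Offspring laws.** The finite signed measures on finite point configurations in $\mathbb R$ form a commutative Banach algebra under the total variation norm. The product is convolution with respect to superposition, and the unit $1$ is the point mass at the empty configuration. Let $\mathsf K$ be the linear contraction that delays a whole configuration by an independent exponential time of mean one.

Let $\pi_{\ell,k}$ be the law of the observed descendants of an event of $(\ell,k)$ at time $0$. Let $\pi_0$ be the point mass at the configuration $\{0\}$. Define
$$R_0=\pi_0-1,\qquad R_\ell=\sum_{k=0}^n(-1)^k\binom nk\pi_{\ell,k}\quad(\ell\ge1).$$
The compound Poisson formula gives $\pi_{1,k}=\exp(\gamma(k+1)\mathsf KR_0)$ and, for $\ell\ge1$,
$$\pi_{\ell+1,k}=\exp\Big(\sum_j\gamma\binom nj\big(d+(-1)^jk\big)\,\mathsf K(\pi_{\ell,j}-1)\Big).$$
Since $\sum_j(-1)^j\binom nj=0$, we have $\pi_{\ell+1,k}=\pi_{\ell+1,0}\exp(k\gamma\mathsf KR_\ell)$ for all $\ell\ge0$. By the binomial theorem,
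$$R_{\ell+1}=\pi_{\ell+1,0}\,\big(1-\exp(\gamma\mathsf KR_\ell)\big)^n.\tag{13}$$
Thus $\|R_{\ell+1}\|\le(2\gamma\|R_\ell\|)^n$ whenever $\gamma\|R_\ell\|\le1$. Starting from $\|R_0\|=2$, we obtain
$$\|R_h\|\le\varepsilon:=(4\gamma)^{n^h}.$$

**Part (a).** Mark each event of layer $h$ in $(0,T]$ with the configuration of its observed descendants, and forget its type. This gives a Poisson process. Its intensities in the two networks differ by $dt\otimes R_h$, which has total variation at most $T\varepsilon$. The data are a function of this process and of independent clusters that have the same law in both networks.

Split each of the two Poisson processes into a common part, whose intensity is the minimum of the two, and an independent excess. The excess is empty with probability at least $e^{-T\varepsilon}$. Both data laws therefore dominate $e^{-T\varepsilon}$ times one common law. Under a uniform prior, every test between them errs with probability at least $e^{-T\varepsilon}/2$.

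Now take $p$ disjoint components, each chosen independently and uniformly from the two networks. Recovering $\mathcal G_h$ reveals all $p$ choices. The posterior is a product over the components, so the probability of success is at most
$$\big(1-e^{-T\varepsilon}/2\big)^p\le\exp\big(-pe^{-T\varepsilon}/2\big).$$
If this is at least $1-\delta\ge e^{-2\delta}$, then $T\varepsilon\ge\log(p/(4\delta))$.

**Part (b).** It suffices to treat one component. Let $0\le f\le1$ be supported in $[0,b]$, and let $\theta\in[0,1]$. The functional
$$\chi_t(\pi)=\int\prod_{u\in\mathsf c}\big(1-\theta f(t+u)\big)\,\pi(d\mathsf c)$$
is multiplicative and has norm one. We have $\sup_t|\chi_t(R_0)|\le\theta$, so (13) gives $\sup_t|\chi_t(R_h)|\le\theta^{n^h}$.

The values of $\log\mathbb E\prod_{u\in N_o}(1-\theta f(u))$ in the two networks differ by $\int_0^b\chi_t(R_h)\,dt$, which is at most $b\,\theta^{n^h}$ in absolute value. Their derivatives at $\theta=0$ therefore agree at all orders below $n^h$. Since $f$ is arbitrary, the factorial moment measures of these orders agree, and hence so do the moment measures. ∎

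**Corollary 6.2.** The upper bound is Theorem 5.1. For the lower bound, $p/\delta\ge16$ gives $\log(p/(4\delta))\ge\frac12\log(p/\delta)$. Put $N=(d-1)^h$, so that $N\ge2$ and $N\ge d^{h/2}$. Since $\Gamma\ge144$,
$$\tfrac12(\Gamma/4)^N\ge\Gamma^{0.65N}\ge\Gamma^{N^{1/3}}\ge\Gamma^{d^{h/6}}.\qquad∎$$
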